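\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\derr}{\tilde{d}}
\newcommand{\hatMap}[1]{[#1]_{\times}}

\title{A Short Safety Proof for the Split\\
Field of View Control Barrier Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trimarchi, Schiano and Tron keep a feature in view of a camera, without knowing its exact distance, by splitting a Control Barrier Function (CBF) constraint in two. The difficulty in analyzing this controller is that an unknown, time-varying factor multiplies the lower-order terms of a second-order barrier inequality. The original proof absorbs the factor into new time-varying class $\mathcal K$ functions. We give a shorter proof, which checks the sign of the derivative of one fixed energy function. We assume that the relative distance error lies in a known interval and that the initial velocity is admissible, as any second-order barrier requires. The feature then stays in view for as long as the closed-loop trajectory exists. The proof covers differentiable nonlinear gains, needs no bound on the rate of the error, and gives a formula for the margin used by the controller. For linear gains and an explicit set of initial states, the margin can be zero.
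\end{abstract}

\section{Introduction}

A vehicle that navigates with a camera must keep its landmarks inside a narrow cone. The camera gives the direction of each landmark accurately, but its distance only roughly. This matters for control, since the distance determines how fast a translation moves the landmark across the image.

Visibility constraints have been treated in several settings. The authors of \cite{karimian} study them in bearing-only navigation, while the authors of \cite{bertoncelli,pan,santjoko} encode them as Control Barrier Functions (CBFs) for teams of robots. Trimarchi, Schiano and Tron \cite{TST} address the uncertain distance by separating the barrier constraint into a part that contains the distance and a part that does not. Their main result \cite[Theorem~3]{TST} concerns acceleration control. It states that, for a suitable margin $M>0$, the resulting quadratic program keeps the feature in view whenever the relative distance error lies in a prescribed interval.

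The proof in \cite{TST}, the only one we know of, rewrites the closed-loop inequality in the standard form of a High Order CBF (HOCBF) \cite{xiao}. This requires solving a functional equation for two time-varying gains, showing that they are of class $\mathcal K$, bounding a time derivative, and applying a comparison argument. The bound depends on the rate of the distance error, which the statement does not restrict. Moreover, for nonlinear gains the functional equation may have no solution (Remark~\ref{rem:factor}).

We prove the theorem without any of these steps, using only the fact that the lower-order terms are monotone in the derivative of the barrier function. The controller and its parameter range are those of \cite{TST}. As there, we do not prove that the program stays feasible. A condition on the initial velocity, unavoidable but left implicit in \cite{TST}, is made explicit in Section~\ref{sec:cbf}.

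The ingredients have precedents. Our energy function is a form of the classical stopping-distance argument. The closest use we know is by Pond and Hale \cite[Theorem~3.1]{pond}, who certify HOCBFs by bounding the acceleration of the barrier below by the derivative of a potential. One-sided truncation of the velocity term appears in rectified CBFs \cite{rectified}. Variable multipliers appear in optimal-decay CBFs \cite{decay}, where they scale only the outermost class $\mathcal K$ term; here the multiplier scales the derivative of the inner one as well. Our contribution is to show that the energy argument handles this multiplier directly.

\section{Notation and Preliminaries}

This section collects the two elementary facts on which the proofs rest. No outside result beyond calculus is used.

\subsection{Notation}

For $s\in\R$ we write $s^+=\max\{s,0\}$ and $s^-=\min\{s,0\}$. For $w\in\R^3$, $\hatMap{w}$ is the matrix of the map $r\mapsto w\times r$. For a unit vector $\beta$ we set $P_\beta=I-\beta\beta^T$. Following \cite{TST}, a \emph{class $\mathcal K$ function} is defined on all of $\R$, increases strictly, and vanishes at $0$. Functions of time are defined on an interval $[0,T)$ with $T\le\infty$.

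\subsection{Preliminaries}

The first fact is folklore; see \cite{konda} for related comparison results.

\begin{lemma}\label{lem:sign}
Let $y$ be locally absolutely continuous, with $y(0)\ge0$. If $\dot y\ge0$ at almost every time at which $y<0$, then $y\ge0$ at all times.
\end{lemma}

\begin{proof}
Suppose $y(t_1)<0$, and let $t_0$ be the last zero of $y$ before $t_1$. Then $y<0$ on $(t_0,t_1]$, so $y(t_1)=\int_{t_0}^{t_1}\dot y\,dt\ge0$, a contradiction.
\end{proof}

The second fact concerns the weights of the splitting in \cite{TST}. Given $0\le K<\gamma_0$ and $0<d_m<1<d_M$, let $\cW_K$ be the set of pairs $(c_1,c_2)$ such that
\begin{equation}\label{eq:weights}
c_1+c_2=\gamma_0,\quad
\frac{Kd_M-\gamma_0}{d_M-1}\le c_2\le\frac{Kd_m-\gamma_0}{d_m-1}.
\end{equation}
This set is compact and contains $(0,\gamma_0)$. We define
\[
L=c_2+c_1/\derr,\qquad (c_1,c_2)\in\cW_K,\quad \derr\in[d_m,d_M],
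\]
and denote by $\bar L$ the maximum of $L$ on this compact domain.

\begin{lemma}\label{lem:gain}
On the same domain, $K\le L\le\bar L$.
\end{lemma}

\begin{proof}
The quantity
\[
\derr\,(L-K)=c_2(\derr-1)-(K\derr-\gamma_0)
\]
is affine in $\derr$. By \eqref{eq:weights} it is nonnegative at $d_M$ and at $d_m$, hence also between them.
\end{proof}

\subsection{Control Barrier Functions}\label{sec:cbf}

The \emph{safe set} of a function $h$ of the state is $\cC_h=\{h\ge0\}$. A set is \emph{forward invariant} if every trajectory that starts in it stays in it for as long as the trajectory exists.

Under acceleration control, $\dot h$ is itself a function of the state. From a state with $h=0$ and $\dot h<0$, the system leaves $\cC_h$ whatever the input. Invariance of $\cC_h$ therefore always refers to a set of admissible initial states. For a class $\mathcal K$ function $\rho$, let
\begin{equation}\label{eq:S}
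\cS_\rho=\{h\ge0,\ \dot h+\rho(h)\ge0\}\subset\cC_h .
\end{equation}
In the HOCBF framework \cite{xiao} adopted by \cite{TST}, the admissible set is $\cS_{\gamma_1}$, where $\gamma_1$ is the inner gain. Our result covers this set. With a suitable margin, it also covers any other state of $\cC_h$ except those just excluded (Remark~\ref{rem:states}).

\section{Safety of the Split Barrier Constraint}

We recall the model of \cite{TST}, and then treat velocity and acceleration control in turn.

\paragraph{Agent kinematics}
A rigid body has position $p\in\R^3$ and attitude $R\in SO(3)$, with
\[
\dot p=v,\qquad \dot R=R\hatMap{\omega}.
\]

\paragraph{Sensing model}
The camera sees a cone with apex $p$, half-aperture $\psi_F\in(0,\pi/2)$ and axis $z=Re_c$, where $e_c$ is a fixed unit vector. A static feature $q\ne p$ has distance $d=\|q-p\|$ and bearing $\beta=(q-p)/d$. The agent has an estimate $\hat d>0$ of $d$, with relative error $\derr=d/\hat d$.

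\paragraph{Candidate CBF}
The feature lies in the closed cone exactly when
\[
h=\beta^Tz-\cos\psi_F
\]
is nonnegative. Note that $h\le H:=1-\cos\psi_F$.

\paragraph{Control task}
The controller minimizes $\|u-u^*\|^2$ over the input $u$ and the weights $c_1,c_2$, where $u^*$ is a nominal input, subject to the constraints given below. Only the constraints matter for safety. By a \emph{trajectory} we mean a locally absolutely continuous state, with $p\neq q$, such that the dynamics and the constraints hold at almost every time. In particular, $u$, $c_1$, $c_2$ and $\hat d$ need not be continuous.

\subsection{Velocity Control}

Here $u=(v,\omega)$. As computed in the Appendix,
\begin{equation}\label{eq:hdot}
\dot h=-z^TP_\beta v/d+\beta^T\dot z .
\end{equation}
The constraints are
\begin{subequations}\label{eq:qp1}
\begin{align}
-z^TP_\beta v/\hat d+c_1\gamma(h)&\ge0,\label{eq:qp1a}\\
\beta^T\dot z+c_2\gamma(h)&\ge0,\label{eq:qp1b}\\
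(c_1,c_2)&\in\cW_0 .
\end{align}
\end{subequations}
The next statement is \cite[Theorem~2]{TST}, with the strict bounds on $c_2$ relaxed to non-strict ones.

\begin{theorem}\label{th:first}
Let $\gamma$ be of class $\mathcal K$, $\gamma_0>0$ and $0<d_m<1<d_M$. Under \eqref{eq:qp1}, the set $\cC_h$ is forward invariant provided that $\derr\in[d_m,d_M]$.
\end{theorem}

\begin{proof}
Dividing \eqref{eq:qp1a} by $\derr$ and adding \eqref{eq:qp1b} gives $\dot h\ge-L\gamma(h)$, where $L\ge0$ by Lemma~\ref{lem:gain}. Thus $\dot h\ge0$ at almost every time at which $h<0$, and Lemma~\ref{lem:sign} applies.
\end{proof}

\subsection{Acceleration Control}

Now the state is $(p,R,v,\omega)$ and the input is $u=(a,\alpha)=(\dot v,\dot\omega)$. The Appendix shows that
\begin{equation}\label{eq:hddot}
\ddot h=A/d+B,
\end{equation}
where
\begin{align*}
A&=-z^TP_\beta a+2(\beta^Tv)\,z^T\dot\beta,\\
B&=\beta^T\ddot z+2\dot\beta^T\dot z-(\beta^Tz)\|\dot\beta\|^2 .
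\end{align*}
When $\dot\beta$ is measured, $A$, $B$ and $\dot h$ can be evaluated without $d$. For gains $\gamma_1,\gamma_2$, we collect the lower-order HOCBF terms in
\[
\Gamma(s,w)=\gamma_1'(s)\,w+\gamma_2\bigl(w+\gamma_1(s)\bigr).
\]
The constraints of the program \cite[eq.~(15)]{TST} then read
\begin{subequations}\label{eq:qp2}
\begin{align}
A/\hat d+c_1\Gamma(h,\dot h)&\ge0,\label{eq:qp2a}\\
B+c_2\Gamma(h,\dot h)&\ge M,\label{eq:qp2b}\\
(c_1,c_2)&\in\cW_K .
\end{align}
\end{subequations}

\begin{theorem}\label{th:second}
Let $\gamma_1,\gamma_2$ be differentiable class $\mathcal K$ functions for which
\[
K=\frac{4\gamma_1'(0)\gamma_2'(0)}{(\gamma_1'(0)+\gamma_2'(0))^2}
\]
is defined. Let $\gamma_0>K$ and $0<d_m<1<d_M$, and suppose that $\derr\in[d_m,d_M]$ at all times. For any continuously differentiable class $\mathcal K$ function $\rho$, the number
\begin{equation}\label{eq:margin}
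M_\rho=\sup_{\substack{0\le s\le H\\ K\le\ell\le\bar L}}
\Bigl[\rho(s)\rho'(s)+\ell\,\Gamma\bigl(s,-\rho(s)\bigr)\Bigr]
\end{equation}
is finite and nonnegative, and $\cS_\rho$ is forward invariant under \eqref{eq:qp2} for every $M\ge M_\rho$.

In particular, there exists $M>0$ such that every trajectory starting in $\cS_{\gamma_1}$ remains in $\cC_h$.
\end{theorem}

The last sentence is \cite[Theorem~3]{TST}, with its initial condition spelled out. The ordering $\gamma_1'(0)\ge\gamma_2'(0)$ imposed there is not needed.

\begin{remark}
One can read $\rho(h)$ as a limit on the speed of approach to the edge of the cone. Following this limit exactly takes the braking $\ddot h=\rho(h)\rho'(h)$. The margin \eqref{eq:margin} supplies that braking for every possible value of $L$, so it does not matter how $L$ varies in time.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:second}]
Since $\gamma_1'\ge0$ and $\gamma_2$ is increasing, $\Gamma(s,w)$ is nondecreasing in $w$. Also, $\Gamma(s,0)=\gamma_2(\gamma_1(s))$ has the sign of $s$. The bracket in \eqref{eq:margin} therefore vanishes at $s=0$ and never exceeds $\max_{[0,H]}\rho\rho'+\bar L\gamma_2(\gamma_1(H))$. Hence $0\le M_\rho<\infty$.

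Let $M\ge M_\rho$, and take a trajectory starting in $\cS_\rho$. Dividing \eqref{eq:qp2a} by $\derr$ and adding \eqref{eq:qp2b} gives, almost everywhere,
\begin{equation}\label{eq:scalar}
\ddot h\ge M-L\,\Gamma(h,\dot h),
\end{equation}
where $0\le K\le L\le\bar L$ by Lemma~\ref{lem:gain}. Consider the energy
\[
y=\rho(h^+)^2-(\dot h^-)^2 .
\]
It is a $C^1$ function of $(h,\dot h)$, so it is locally absolutely continuous in time. Moreover, $y\ge0$ if and only if $\dot h\ge-\rho(h^+)$. In particular, $y(0)\ge0$.

Where $y<0$ we have $\dot h<-\rho(h^+)\le0$. At almost every such time, \eqref{eq:scalar}, the monotonicity of $\Gamma$ and \eqref{eq:margin} give
\begin{align*}
\ddot h&\ge M-L\,\Gamma(h,-\rho(h))\ge\rho(h)\rho'(h) &&\text{if } h\ge0,\\
\ddot h&\ge M-L\,\Gamma(h,0)\ge0 &&\text{if } h<0.
\end{align*}
In both cases
\[
\dot y=2\dot h\,\bigl(\rho(h^+)\rho'(h^+)-\ddot h\bigr)\ge0 .
\]
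Lemma~\ref{lem:sign} yields $y\ge0$, that is, $\dot h\ge-\rho(h^+)$ at all times. Thus $\dot h\ge0$ wherever $h<0$, and Lemma~\ref{lem:sign} applied to $h$ yields $h\ge0$. The trajectory therefore stays in $\cS_\rho$.

For the last claim, let $\lambda=\sup_{0<s\le H}\gamma_1(s)/s$, which is finite because $\gamma_1$ is continuous and differentiable at $0$. With $\rho(s)=\lambda s$ we have $\cS_{\gamma_1}\subset\cS_\rho\subset\cC_h$, so any $M>M_\rho$ works.
\end{proof}

\begin{remark}\label{rem:states}
Every state with $h>0$, or with $h=0$ and $\dot h\ge0$, lies in $\cS_\rho$ for $\rho(s)=\lambda s$ and $\lambda$ large. Theorem~\ref{th:second} thus supplies a margin for every state of $\cC_h$, except those from which all inputs fail immediately.
\end{remark}

\begin{remark}\label{rem:factor}
The argument of \cite[Lemmas~2 and~3]{TST} seeks class $\mathcal K$ functions $\alpha_1,\alpha_2$ such that, for all $s$ and $w$,
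\[
\alpha_1'(s)w+\alpha_2(w+\alpha_1(s))=L\,\Gamma(s,w).
\]
These need not exist. Take $\gamma_1(s)=s$ and $\gamma_2(s)=s+s^3$, so that $L\ge K=1$. Setting $s=0$ gives $\alpha_2(w)=(2L-\alpha_1'(0))w+Lw^3$. Comparing coefficients of $w^2$ then gives $\alpha_1(s)=s$, and setting $w=0$ forces $L=1$. Theorem~\ref{th:second} shows that the conclusion of \cite{TST} holds for these gains nonetheless.
\end{remark}

\subsection{Multiple Features}

With several features, each receives its own weights and its own copy of \eqref{eq:qp1} or \eqref{eq:qp2}. The proofs use only these constraints, so they apply to each feature separately. For the same reason they apply to an underactuated vehicle, such as a quadrotor, whose actual accelerations satisfy \eqref{eq:qp2}.

\begin{remark}
Feasibility is a separate matter. For one feature and unrestricted inputs, \eqref{eq:qp2} is feasible whenever $\beta\ne\pm z$, because $a$ and $\alpha$ then enter \eqref{eq:qp2a} and \eqref{eq:qp2b}, respectively, with nonzero coefficients. On the optical axis these coefficients vanish, and a large $M$ makes the program infeasible. Small margins are therefore preferable.
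\end{remark}

\section{Examples}

We evaluate \eqref{eq:margin} in two cases. The second explains the value of $K$.

\begin{corollary}\label{cor:margins}
Assume the hypotheses of Theorem~\ref{th:second}.
\begin{enumerate}
\item If $\gamma_1$ is continuously differentiable, then $\cS_{\gamma_1}$ itself is forward invariant for every
\[
M\ge(1-K)\max_{0\le s\le H}\gamma_1(s)\gamma_1'(s).
\]
This bound is zero when $\gamma_1'(0)=\gamma_2'(0)$.
\item If $\gamma_i(s)=k_is$ with $k_1,k_2>0$, and $\lambda=2k_1k_2/(k_1+k_2)$, then $\{h\ge0,\ \dot h+\lambda h\ge0\}$ is forward invariant for every $M\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\rho=\gamma_1$, the bracket in \eqref{eq:margin} equals $(1-\ell)\gamma_1(s)\gamma_1'(s)$. It is largest at $\ell=K$, and $K\le1$, with equality when $\gamma_1'(0)=\gamma_2'(0)$.

For linear gains and $\rho(s)=\lambda s$, we have $\Gamma(s,-\lambda s)=-k_1k_2s$ and $\lambda^2=Kk_1k_2$. The bracket equals $k_1k_2(K-\ell)s\le0$, so $M_\rho=0$.
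\end{proof}

The second computation says that $e^{-\lambda t}$ satisfies $\ddot h+L\Gamma(h,\dot h)\le0$ for all $L\ge K$ at once. Such test functions are classical in the theory of disconjugacy; see \cite{derr}. It also shows that $\lambda$ lies between the roots of $\kappa^2-L(k_1+k_2)\kappa+Lk_1k_2$. The smaller root is the slope of $\alpha_1$ chosen in \cite[eq.~(21)]{TST}. For linear gains, our invariant set therefore contains the set $\cS_{\alpha_1}$ on which the comparison argument of \cite{TST} operates.

For the scalar inequality \eqref{eq:scalar} with linear gains and $M=0$, neither $\lambda$ nor $K$ can be improved. With $L\equiv K$, equality in \eqref{eq:scalar} gives
\[
h(t)=\bigl(h(0)+(\dot h(0)+\lambda h(0))\,t\bigr)e^{-\lambda t},
\]
which becomes negative if $\dot h(0)+\lambda h(0)<0$. With a constant $L\in(0,K)$, the characteristic roots are not real, and every nonzero solution of the equality changes sign.

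For a numerical illustration, take $\psi_F=\pi/6$, $\gamma_0=3$, $d_m=0.5$ and $d_M=15$, as in the simulations of \cite{TST}, and choose $k_1=2$ and $k_2=1$. Then $K=8/9$ and $31/42\le c_2\le46/9$. The margin $M=0.06>4H/9$ protects all states of $\cC_h$ with $\dot h\ge-2h$. The margin $M=0$, used in those simulations but not covered by the theorem of \cite{TST}, protects all states of $\cC_h$ with $\dot h\ge-\tfrac43h$.

\section{Conclusions}

The safety of the split field of view controller, from admissible initial states and for as long as the trajectory exists, follows from a sign check on one energy function. The argument needs the range of the relative distance error but not its rate, and it gives the margin explicitly. Conditions that keep the program feasible with several features or bounded inputs remain to be studied.

\section*{Appendix}

We derive \eqref{eq:hdot} and \eqref{eq:hddot}. Differentiating $q-p=d\,\beta$ twice gives
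\[
-v=\dot d\,\beta+d\,\dot\beta,\qquad
-a=\ddot d\,\beta+2\dot d\,\dot\beta+d\,\ddot\beta .
\]
Since $\|\beta\|=1$, we have $\beta^T\dot\beta=0$ and $\beta^T\ddot\beta=-\|\dot\beta\|^2$. The equation for $v$ thus gives $\dot d=-\beta^Tv$ and $\dot\beta=-P_\beta v/d$. Applying $P_\beta$ to the equation for $a$ gives
\[
\ddot\beta=\frac{-P_\beta a+2(\beta^Tv)\dot\beta}{d}-\|\dot\beta\|^2\beta .
\]
Substitution in
\[
\dot h=z^T\dot\beta+\beta^T\dot z,\qquad
\ddot h=z^T\ddot\beta+2\dot\beta^T\dot z+\beta^T\ddot z
\]
proves both formulas.

To compare with the notation of \cite{TST}, use $\dot z=-R\hatMap{e_c}\omega$ and $\ddot z=-R\hatMap{e_c}\alpha+R\hatMap{\omega}^2e_c$, and put $v_\perp=P_\beta v$ and $v_\parallel=v-v_\perp$. The terms listed after \cite[Theorem~3]{TST} then satisfy
\begin{align*}
A/d&=\langle\operatorname{grad}_ph,a\rangle
 +2\langle\operatorname{Hess}_ph[v_\perp],v_\parallel\rangle,\\
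\beta^T\ddot z&=\langle\operatorname{grad}_Rh,\alpha\rangle
 +\langle\operatorname{Hess}_Rh[\omega],\omega\rangle,\\
\dot\beta^T\dot z&=\langle\operatorname{Hess}_Rh[\omega],v\rangle,\\
-(\beta^Tz)\|\dot\beta\|^2&=\langle\operatorname{Hess}_ph[v_\perp],v_\perp\rangle .
\end{align*}
Since $\derr A/d=A/\hat d$, the constraints \eqref{eq:qp2} coincide with those of \cite[eq.~(15)]{TST}.

\end{document}
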